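\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddlog}{\frac{\mathrm d^2}{\mathrm dt^2}\log p(z(t))}

\title{Beyond Shared Eigenbases: Classifying Geodesically\\ Log-Concave Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geodesics in a latent space are useful for interpolation when the likelihood does not fall along them. For Gaussian mixtures, Brinkmann et al.\ proposed the squared expected precision as a Riemannian metric. They obtained a pointwise condition for geodesic log-concavity when the components share both a mean and an eigenbasis.

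We remove both assumptions and then settle the global question for unrestricted weights. In any dimension, a finite collection of Gaussians gives geodesically log-concave mixtures for all weights if and only if each of its pairs does, and such collections fall into four explicit families. These include stars whose one-dimensional arms point in arbitrary directions. For every other shared-mean mixture, multiplying the metric by $p^{-2\beta}$ restores log-concavity, provided that paths keep constant speed in the original metric. We determine the exact threshold for $\beta$ and its best upper bound, $(\kappa-1)^2/(4\kappa)$, in terms of the joint condition number $\kappa$.

For one prescribed weight vector, we show that deciding geodesic log-concavity is coNP-hard. We nevertheless obtain a dichotomy for stars with transversal $r$-dimensional arms and common isotropic noise: the property holds for all weights when $r=1$ and for none when $r\geq2$.
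\end{abstract}

\section{Introduction}
\label{sec:introduction}

Pullback geometry interpolates between observations by encoding them with an invertible map, joining the codes by a geodesic, and decoding the result. Its statistical justification is that the latent log-density is concave along this path. For a single Gaussian, Diepeveen et al.~\cite{sbprg} proved this for all pairs of endpoints.

Brinkmann et al.~\cite{source} extended the construction to Gaussian mixtures with the metric $P^2$, where $P(z)$ is the posterior mean of the component precisions. Their main theorem concerns \emph{stars}, that is, mixtures with a common mean, and assumes that the covariances are simultaneously diagonal. It computes the second derivative of the log-density along a geodesic. Global concavity follows if the distinct diagonal entries of the precision are nonpositively correlated under the posterior at every point.

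Two elongated components that cross at an oblique angle already fall outside this theorem. Three questions therefore remain. First, what is the condition for general means and covariances? Second, which mixtures satisfy it everywhere, and can this be read from their parameters? Third, what can be done for those that do not? Since weights are re-estimated during training, we are mainly interested in guarantees that hold for all weights.

Our contributions are as follows:
\begin{itemize}
\item We compute the second derivative of the log-density along geodesics for every Gaussian mixture (Theorem~\ref{thm:identity}). Theorem~1 of \cite{source} is a special case.

\item We classify the collections of Gaussians whose mixtures are geodesically log-concave for all weights (Theorem~\ref{thm:classification}). This is our main result. It assumes nothing about the means, the covariances, the dimension, or the number of components.

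\item For every star, we find the least power of the density by which the metric must be weighted to obtain the guarantee (Theorem~\ref{thm:threshold}). No metric that depends only on the responsibilities works for all stars (Proposition~\ref{prop:nogo}).

\item For prescribed weights, we give an obstruction that no choice of weights or means can remove (Theorem~\ref{thm:wall}) and prove that the recognition problem is coNP-hard (Theorem~\ref{thm:hardness}).
\end{itemize}

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:geometry} treats all weights at once, and Section~\ref{sec:fixed} treats prescribed weights. Appendix~\ref{app:related} compares the results with earlier work, and Appendix~\ref{app:proofs} contains the proofs.

\section{Background}
\label{sec:background}

Consider $K$ Gaussians on $\R^d$ with means $\mu_k$, covariances $A_k\succ0$, and precisions $Q_k=A_k^{-1}$. Weights $w_k$ are always positive and sum to one. The density, responsibilities, and expected precision are
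\[
p(z)=\sum_k w_k\mathcal N(z;\mu_k,A_k),\qquad
\gamma_k(z)=\frac{w_k\mathcal N(z;\mu_k,A_k)}{p(z)},\qquad
P(z)=\E[Q_k].
\]
Here $\E$ averages over $k$ with probabilities $\gamma_k$. We call $p$ \emph{geodesically log-concave} if $\log p$ is concave along every affinely parametrized geodesic of $P^2$. The common mean of a star is placed at the origin.

We also use the density-weighted metrics
\[
g_\beta=p^{-2\beta}P^2,\qquad \beta\geq0.
\]
A \emph{$\beta$-geodesic} is a geodesic of $g_\beta$ parametrized so that $\|P\dot z\|$ is constant. Thus $0$-geodesics are the affinely parametrized geodesics of $P^2$. Each $g_\beta$ dominates a positive multiple of the Euclidean metric. It is therefore complete, and any two points are joined by a length-minimizing $\beta$-geodesic.

Let $q_-$ and $q_+$ be the smallest and largest eigenvalues occurring among the $Q_k$, and let $\kappa=q_+/q_-$. For stars, our guarantees take the strong form
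\begin{equation}
\label{eq:strong}
\ddlog\leq-\dot z^\top P\dot z .
\end{equation}
On a path $z:[0,1]\to\R^d$ with $\|P\dot z\|=\ell$, this gives
\[
\log p(z(t))\geq(1-t)\log p(z(0))+t\log p(z(1))+\frac{t(1-t)}{2q_+}\,\ell^2 .
\]
The constant cannot be improved even for a single Gaussian.

\section{Geodesic Log-Concavity for All Weights}
\label{sec:geometry}

We begin with the pointwise computation. Define
\[
\Delta_{kl}=Q_k-Q_l,\qquad L_k=Q_k-P,\qquad
\bar\mu=P^{-1}\E[Q_k\mu_k],\qquad r_k=Q_k(\bar\mu-\mu_k).
\]
The point $\bar\mu$ is the ridgeline function of Ray and Lindsay~\cite{ray} evaluated at $\gamma(z)$. Given a velocity $u$, put $x=P^{-1}(z-\bar\mu)$ and let $U=[\,u\ \ x\,]\in\R^{d\times2}$. For a symmetric matrix $N$, write
\begin{equation}
\label{eq:phi}
\Phi(N)=\det(U^\top PNU)
=(u^\top PNu)(x^\top PNx)-(u^\top PNx)(x^\top PNu).
\end{equation}

\begin{theorem}[Log-density along geodesics]
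\label{thm:identity}
For every Gaussian mixture and every $\beta$-geodesic with velocity $u=\dot z$,
\begin{equation}
\label{eq:identity}
\ddlog=-u^\top Pu+T_0+T_1+T_2-\beta\,\Phi(P),
\end{equation}
where
\begin{align*}
T_0&=\E\bigl[\ip{r_k}{u}^2\bigr],\\
T_1&=\E\bigl[\ip{r_k}{x}\,u^\top PL_ku+\ip{r_k}{u}\,x^\top(PL_k-L_kP)u\bigr],\\
T_2&=\E[\Phi(L_k)]=\sum_{k<l}\gamma_k\gamma_l\,\Phi(\Delta_{kl}).
\end{align*}
For a star, $T_0=T_1=0$.
\end{theorem}

If a star has $Q_k=\diag(q_{k,1},\ldots,q_{k,d})$ and $\rho_i=\E[q_{k,i}]$, the Cauchy--Binet formula gives
\[
T_2=\sum_{i<j}\operatorname{Cov}_\gamma[q_{k,i},q_{k,j}]
\Bigl(\sqrt{\rho_i/\rho_j}\,u_iz_j-\sqrt{\rho_j/\rho_i}\,u_jz_i\Bigr)^2 .
\]
With $\beta=0$ this is \cite[Theorem~1]{source}.

\subsection{Classification}

Call two symmetric matrices $Q,Q'$ \emph{compatible} if either $\rank(Q-Q')\leq1$, or $Q-Q'$ is indefinite of rank two and its range is invariant under $Q$. In the second case the range is also invariant under $Q'$.

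\begin{theorem}[Classification of geodesically log-concave mixtures]
\label{thm:classification}
For any $d$, $K$, and components $(\mu_k,A_k)$, the following are equivalent.
\begin{enumerate}
\item[(i)] The mixture is geodesically log-concave for every choice of weights.
\item[(ii)] For each pair $k,l$, either $\mu_k=\mu_l$ and $Q_k,Q_l$ are compatible, or $Q_k=Q_l$ and $(\mu_k-\mu_l)^\top Q_k(\mu_k-\mu_l)\leq4$.
\item[(iii)] The components belong to one of the following families.
\begin{itemize}
\item \emph{Clusters:} all precisions equal $Q$, and $(\mu_k-\mu_l)^\top Q(\mu_k-\mu_l)\leq4$ for all $k,l$.
\item \emph{Axial stars:} the means agree, and $Q_k=Q_1+c_kvv^\top$ for one vector $v$ and scalars $c_k$.
\item \emph{Planar stars:} the means agree, and in some orthonormal basis $Q_k=B_k\oplus B$, where the $2\times2$ blocks satisfy $\det(B_k-B_l)\leq0$ for all $k,l$.
\item \emph{Spiked stars:} the means agree, and $Q_k=Q_0+\epsilon v_kv_k^\top$ for one symmetric matrix $Q_0$ and one sign $\epsilon\in\{\pm1\}$, where each $v_k$ is zero or an eigenvector of $Q_0$.
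\end{itemize}
\end{enumerate}
In the three families of stars, Equation~\eqref{eq:strong} holds along every $0$-geodesic.
\end{theorem}

In particular, (i) holds for a collection as soon as it holds for each pair. This does not follow term by term from the formula for $T_2$, because $\Phi(\Delta_{kl})$ depends on all components through $P$. For rational parameters, condition (ii) can be tested in polynomial time by Gaussian elimination.

\paragraph{Arms in arbitrary directions.}
Let $A_k=\sigma^2I+a_ka_k^\top$ with arbitrary vectors $a_k$. Then $Q_k=\sigma^{-2}I-v_kv_k^\top$ with $v_k$ parallel to $a_k$, so the star is spiked. It satisfies Equation~\eqref{eq:strong} whatever the number, lengths, and angles of its arms, and however small $\sigma$ is. A shared eigenbasis would force any two arms to be parallel or orthogonal.

\paragraph{The plane.}
For $d=2$, a star is geodesically log-concave for all weights exactly when no pair satisfies $A_k\succ A_l$. This holds whenever the covariances have equal determinants, for example when they are rotations of one another.

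\subsection{General star-shaped densities}

For stars outside the classification, the last term of Equation~\eqref{eq:identity} can absorb $T_2$. For $d\geq2$, define
\begin{equation}
\label{eq:betastar}
b(\gamma,O)=\E\bigl[\det\bigl(O^\top(Q_kP^{-1}-I)O\bigr)\bigr],
\qquad
\beta_\star=\max_{\gamma,O}b(\gamma,O).
\end{equation}
The maximum is over probability vectors $\gamma$, with $P=\sum_k\gamma_kQ_k$, and over matrices $O\in\R^{d\times2}$ with orthonormal columns.

\begin{theorem}[Sharp density exponent]
\label{thm:threshold}
Consider any star in dimension $d\geq2$.
\begin{enumerate}
\item[(a)] If $\beta\geq\beta_\star$, then Equation~\eqref{eq:strong} holds for all weights and all $\beta$-geodesics.
\item[(b)] If $0\leq\beta<\beta_\star$, then for some weights there is a length-minimizing $\beta$-geodesic on which the density falls below its values at both endpoints.
\item[(c)] We have
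\[
0\leq\beta_\star\leq\frac{(\kappa-1)^2}{4\kappa}.
\]
The upper bound is attained by the two precisions $q_-I$ and $q_+I$.
\end{enumerate}
\end{theorem}

The bound involves neither $d$ nor $K$, although it is large for thin components. The stars in Theorem~\ref{thm:classification} are those with $\beta_\star=0$. By part (b), their list would not grow if we asked only that minimizing geodesics stay in superlevel sets of $p$.

One might hope to avoid the density factor by averaging the precisions in another way. The next result shows that the rank restriction in Theorem~\ref{thm:classification} applies to every such rule.

\begin{proposition}[Metrics built from responsibilities]
\label{prop:nogo}
Fix the components of a star, and let $G$ be a smooth map from the closed probability simplex to positive-definite matrices. If, for all weights, $\log p$ is concave along all affinely parametrized geodesics of $G(\gamma(z))$, then $\rank\Delta_{kl}\leq2$ for all $k,l$.
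\end{proposition}

\section{Geodesic Log-Concavity for Prescribed Weights}
\label{sec:fixed}

Components outside the classification can still give a geodesically log-concave mixture for particular weights. A product of one-dimensional stars, for instance, has $T_2=0$. We now identify failures that do not depend on the weights. They occur far from the origin, where two components compete.

A \emph{wall point} of a pair $k\neq l$ is a vector $\zeta$ such that
\[
\zeta^\top Q_k\zeta=\zeta^\top Q_l\zeta<\zeta^\top Q_j\zeta
\quad\text{for all }j\notin\{k,l\},
\qquad \Delta_{kl}\zeta\neq0 .
\]

\begin{theorem}[Obstruction at a wall]
\label{thm:wall}
Suppose that a pair $k,l$ has a wall point and that $Q_k^2-Q_l^2$ has at least two positive and two negative eigenvalues. Then, for all weights and all means, the second derivative of $\log p$ along unit-speed geodesics of $P^2$ is unbounded above.
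\end{theorem}

For mixtures of probabilistic principal component analysers~\cite{tipping} with common noise, Theorems~\ref{thm:classification} and~\ref{thm:wall} combine into a dichotomy.

\begin{corollary}[Dimension of the arms]
\label{cor:arms}
Consider a star with $K\geq2$ and $A_k=\sigma^2I+W_kW_k^\top$. Suppose that each $W_k$ has rank $r\geq1$ and that $\ran W_k\cap\ran W_l=\{0\}$ for $k\neq l$. If $r=1$, the star is geodesically log-concave for every choice of weights. If $r\geq2$, it is geodesically log-concave for no choice of weights.
\end{corollary}

Unless $\mathrm P=\mathrm{NP}$, there is no efficiently checkable analogue of Theorem~\ref{thm:classification} for prescribed weights.

\begin{theorem}[Hardness]
\label{thm:hardness}
Given the rational covariances of a star with equal weights, it is coNP-hard to decide whether the star is geodesically log-concave.
\end{theorem}

\section{Conclusion}

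We determined exactly which Gaussian components make the expected-precision metric compatible with the density for all weights. With common isotropic noise, one-dimensional arms may meet at any angles, whereas transversal arms of higher dimension always cause a failure. A density factor with a sharp, dimension-free exponent extends the guarantee to every star.

These statements concern the latent density. Under pullback by a flow $\phi$ they apply to $p\circ\phi$, which is proportional to the data density when $\phi$ has constant Jacobian determinant. The failures we construct may lie in regions of small probability. Bounding the probability that a geodesic between random samples meets them is left open.

\section*{AI Use Statement}

This paper was written by Claude (Anthropic). No result relies on numerical computation.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Pullback geometry for mixtures and stars.}
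The closest work is \cite{source}, to which the metric $P^2$ and the question studied here are due. Besides diagonal stars, it gives a pointwise criterion for mixtures with a shared covariance, which is the case $L_k=0$ of Theorem~\ref{thm:identity}. It treats noncommuting precisions only in computing the Ricci tensor at the centre of a star. The cluster family follows easily from its shared-covariance criterion, and the constant $4$ is the classical unimodality threshold for two such components; see \cite{ray}. What is new in Theorem~\ref{thm:classification} is the noncommuting stars and the completeness of the list. Diepeveen and Needell~\cite{raa} obtain high-likelihood geodesics for deformed star distributions, whose latent log-density is homogeneous of degree two up to a constant. A mixture of distinct centred Gaussians does not have this form.

\paragraph{Convexity in some metric.}
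Boumal, Criscitiello, and Rebjock~\cite[Theorem~1.10]{bcr} show that a smooth, globally Polyak--\L ojasiewicz function on $\R^d$ is geodesically convex in some complete metric. This applies to $-\log p$ for any star, so the existence of a suitable metric is known. Their metric is pulled back through a diffeomorphism that puts the function in normal form. Our results concern specified metrics given in closed form by the mixture parameters.

\paragraph{Density-weighted metrics.}
Multiplying a metric by a negative power of the density is the idea behind Fermat distances; see \cite{sorrenson}. A clipped version of $g_\beta$ appears as a graph edge cost in one experiment of \cite{source}, without a concavity guarantee. Traversing the geodesics of one metric at constant speed in another is borrowed from iso-Riemannian geometry~\cite{iso}. That a conformal factor can make level sets convex is classical. Theorem~\ref{thm:threshold} supplies the exact exponent, valid on all of $\R^d$ and for all weights. Its part (c) uses the argument behind the Kantorovich and Bhatia--Davis inequalities~\cite{bd}.

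\paragraph{Matrices of bounded rank and complexity.}
Lemma~\ref{lem:structure} resembles classifications of affine spaces of symmetric matrices of bounded rank~\cite{pazzis}, and its rank-one case is standard. Those classifications do not apply here, since the differences in a spiked star can span matrices of full rank. Hardness is known for convexity of quartic polynomials~\cite{aopt} and for log-concavity of polynomials~\cite{chin}. Our reduction starts directly from maximum cut.

\section{Notation and Linear-Algebraic Background}
\label{app:notation}

Norms and inner products are Euclidean unless marked otherwise, and $\ran N$ is the range of $N$. We write $DF[v]$ for the derivative of $F$ in the direction $v$.

\paragraph{Additivity of inertia.}
If symmetric matrices $N,N'$ satisfy $\ran N\cap\ran N'=\{0\}$, then the numbers of positive and of negative eigenvalues of $N+N'$ are the sums of those of $N$ and $N'$. Indeed, write $N=WJW^\top$ and $N'=W'J'W'^\top$ with diagonal sign matrices $J,J'$ and with $W,W'$ of full column rank. Then $[\,W\ \ W'\,]$ has full column rank, and Sylvester's law applies. In particular, ranks add.

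\paragraph{The form $\Phi$.}
For fixed $P,u,x$, the map $N\mapsto\Phi(N)$ is a quadratic form. The usual identities for a variance therefore give, for any symmetric $Q_0$,
\begin{equation}
\label{eq:variance}
\E[\Phi(L_k)]=\sum_{k<l}\gamma_k\gamma_l\Phi(\Delta_{kl})
=\E[\Phi(Q_k-Q_0)]-\Phi(P-Q_0).
\end{equation}
We have $\Phi(N)=0$ if $\rank N\leq1$ or if $u,x$ are linearly dependent. If $N\succeq0$ commutes with $P$, then $PN\succeq0$ and so $\Phi(N)\geq0$. In particular $\Phi(P)\geq0$.

\section{Geometric Derivations}
\label{app:proofs}

\subsection{Log-density along geodesics}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Let $V=-\log p$, and first let $g$ be any metric. Consider a geodesic of $e^{2\beta V}g$ along which $u^\top gu$ is constant. The Euler--Lagrange equation of the length $\int e^{\beta V}(u^\top gu)^{1/2}\,\mathrm dt$ reads
\[
g\ddot z=\tfrac12\nabla_z(u^\top gu)-Dg[u]u
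+\beta\bigl((u^\top gu)\nabla V-\ip{\nabla V}{u}\,gu\bigr).
\]
Take its inner product with $x=g^{-1}\nabla V$, and use $\ddot V=u^\top\nabla^2V\,u+\ip{\nabla V}{\ddot z}$. This gives
\begin{equation}
\label{eq:general}
\ddot V=u^\top\nabla^2V\,u+\tfrac12u^\top Dg[x]u-x^\top Dg[u]u+\beta\det(U^\top gU).
\end{equation}

Now let $g=P^2$. Since $\nabla V=\E[Q_k(z-\mu_k)]=P(z-\bar\mu)$, the vector $x$ agrees with the one in the theorem, and the last term is $\beta\Phi(P)$. Put
\[
a_k=Q_k(z-\mu_k)-\nabla V=L_kPx+r_k,
\]
so that $\E[a_k]=0$. From $D\gamma_k[v]=-\gamma_k\ip{a_k}{v}$ we obtain
\[
\nabla^2V=P-\E[a_ka_k^\top],\qquad DP[v]=-\E[\ip{a_k}{v}L_k].
\]
Since $Dg[v]=P\,DP[v]+DP[v]\,P$,
\begin{align*}
\tfrac12u^\top Dg[x]u&=-\E\bigl[\ip{a_k}{x}\,u^\top PL_ku\bigr],\\
x^\top Dg[u]u&=-\E\bigl[\ip{a_k}{u}\,(x^\top PL_ku+u^\top PL_kx)\bigr].
\end{align*}
For every $v$ we have $\ip{a_k}{v}=x^\top PL_kv+\ip{r_k}{v}$. Equation~\eqref{eq:general} thus becomes
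\[
-\ddot V=-u^\top Pu
+\E\bigl[\ip{a_k}{u}\bigl(\ip{r_k}{u}-u^\top PL_kx\bigr)+\ip{a_k}{x}\,u^\top PL_ku\bigr]-\beta\Phi(P).
\]
Expand $\ip{a_k}{u}$ and $\ip{a_k}{x}$ once more. The terms of the expectation of degree $0$, $1$, and $2$ in $x$ are $T_0$, $T_1$, and $\E[\Phi(L_k)]$. Equation~\eqref{eq:variance} gives the second form of $T_2$. For a star, every $r_k$ vanishes.
\end{proof}

The quantities $P,L_k,\bar\mu,r_k$ depend on $z$ and on the weights only through $\gamma$. The right-hand side of Equation~\eqref{eq:identity} is therefore a function $H_\beta(\gamma,u,x)$, continuous for $\gamma$ in the closed simplex.

\begin{lemma}
\label{lem:free}
Given a positive probability vector $\gamma$ and a point $z$, there are weights for which $\gamma(z)=\gamma$. Consequently, condition (i) of Theorem~\ref{thm:classification} holds if and only if $H_0(\gamma,u,x)\leq0$ for all $\gamma$ in the closed simplex and all $u,x\in\R^d$.
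\end{lemma}

\begin{proof}
Take $w_k$ proportional to $\gamma_k/\mathcal N(z;\mu_k,A_k)$. Any $x$ is obtained by choosing $z=\bar\mu+Px$, and any $u$ is the velocity of a geodesic through $z$. Continuity extends the inequality to the boundary of the simplex.
\end{proof}

\subsection{Classification}

\subsubsection{Pairs of components}

\begin{lemma}
\label{lem:pair}
Let $P\succ0$ and let $\Delta$ be symmetric. Suppose that $\det(U^\top P\Delta U)\leq0$ for all $U\in\R^{d\times2}$. Then either $\rank\Delta\leq1$, or $\Delta$ is indefinite of rank two and its range is invariant under $P$.
\end{lemma}

\begin{proof}
The matrix $P\Delta$ is similar to $P^{1/2}\Delta P^{1/2}$. It is thus diagonalizable over $\R$, with as many eigenvalues of each sign as $\Delta$. If the columns of $U$ are independent eigenvectors with eigenvalues $\lambda_1,\lambda_2$, then $\det(U^\top P\Delta U)=\lambda_1\lambda_2\det(U^\top U)$. Hence $\Delta$ has at most one positive and at most one negative eigenvalue.

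Suppose that $\Delta$ has rank two, and write $\Delta=W\diag(1,-1)W^\top$ with $W\in\R^{d\times2}$. Then
\[
\det(U^\top P\Delta U)=-\det(U^\top PW)\det(W^\top U).
\]
If $\ran W$ is not invariant under $P$, there is $n\perp\ran W$ with $c=W^\top Pn\neq0$. Take $U=W-s\,nc^\top$. Then $W^\top U=W^\top W$ has positive determinant, whereas $U^\top PW=W^\top PW-s\,cc^\top$ has negative determinant for large $s$. This contradicts the hypothesis.
\end{proof}

\subsubsection{Pairwise compatible families}

\begin{lemma}
\label{lem:structure}
Pairwise compatible symmetric matrices $Q_1,\ldots,Q_K$ have the axial, planar, or spiked form of Theorem~\ref{thm:classification}.
\end{lemma}

\begin{proof}
Write $E_{kl}=\ran\Delta_{kl}$. Suppose first that all differences have rank at most one. Since $\Delta_{kl}=\Delta_{k1}-\Delta_{l1}$, additivity of rank forces the nonzero $\Delta_{k1}$ to have the same range. The family is axial.

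Otherwise, relabel so that $E_{12}$ is a plane. It is invariant under $Q_1$. If $E_{1k}\subseteq E_{12}$ for all $k$, then $Q_k=B_k\oplus B$ with respect to $E_{12}\oplus E_{12}^\perp$. Compatibility gives $\det(B_k-B_l)\leq0$, and the family is planar. We may therefore assume that $E_{13}\not\subseteq E_{12}$, and we show that the family is spiked.

\emph{Step 1: three independent lines.}
Because $\Delta_{12}+\Delta_{23}+\Delta_{31}=0$, each of $E_{12},E_{13},E_{23}$ lies in the sum of the other two. In particular $E_{23}\not\subseteq E_{12}$. Both $E_{13}$ and $E_{23}$ meet $E_{12}$ nontrivially, since otherwise some difference would have rank at least three. They are therefore planes. They are distinct, since their sum contains $E_{12}$. We obtain three distinct planes in the three-dimensional space $F=E_{12}+E_{13}$, and three lines
\[
F_1=E_{12}\cap E_{13},\qquad F_2=E_{12}\cap E_{23},\qquad F_3=E_{13}\cap E_{23}.
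\]
By compatibility, $F_k$ is invariant under $Q_k$.

Suppose that two of these lines coincide. That line lies in all three planes, so $F_1=F_2=F_3$. Then $F_1$ and $F_1^\perp$ are invariant under all three differences. Their restrictions to $F_1^\perp$ sum to zero and have as ranges the three distinct lines $E_{kl}\cap F_1^\perp$. This contradicts additivity of rank. Hence the lines are distinct and $E_{kl}=F_k+F_l$. They span $F$, so they are independent.

\emph{Step 2: the first three matrices are spiked.}
Let $f_k$ span $F_k$. The matrix $\Delta_{kl}$ is a combination of $f_kf_k^\top$, $f_lf_l^\top$, and $f_kf_l^\top+f_lf_k^\top$. The six matrices of these types are linearly independent. The relation $\Delta_{12}+\Delta_{23}+\Delta_{31}=0$ therefore gives scalars $c_1,c_2,c_3$ with
\[
\Delta_{kl}=c_kf_kf_k^\top-c_lf_lf_l^\top\qquad(k,l\leq3).
\]
The differences are indefinite, so the $c_k$ are nonzero and have a common sign $\epsilon$. Put $v_k=|c_k|^{1/2}f_k$. Then $Q_0=Q_k-\epsilon v_kv_k^\top$ is the same for $k=1,2,3$. As $v_k$ is an eigenvector of $Q_k$, we have $Q_0v_k=\alpha_kv_k$ for some $\alpha_k$. Negating all matrices preserves compatibility and the spiked form, so we may assume $\epsilon=1$.

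\emph{Step 3: every other member differs from $Q_0$ by rank at most one.}
Let $Q=Q_0+R$ be another member, and let $k,l$ range over $\{1,2,3\}$. Each $R-v_kv_k^\top$ has rank at most two and at most one positive eigenvalue. Hence $R$ has rank at most three and at most two positive eigenvalues. If $\rank R=2$, some $v_k$ lies outside $\ran R$, and then $R-v_kv_k^\top$ has rank three, which is impossible.

Suppose that $\rank R=3$. Then $R-v_kv_k^\top$ has rank exactly two, so its kernel is invariant under $Q_k$ and is spanned by eigenvectors of $Q_k$. This kernel has larger dimension than $\ker R$. It thus contains an eigenvector $n_k$ of $Q_k$ with $Rn_k=\ip{v_k}{n_k}v_k\neq0$. Normalize it so that
\[
\ip{v_k}{n_k}=1,\qquad Rn_k=v_k .
\]
The eigenvectors $n_k$ and $v_k$ of $Q_k$ are not orthogonal, so they share the eigenvalue $\lambda_k=\alpha_k+\|v_k\|^2$. The vector $m_k=n_k-v_k/\|v_k\|^2$ is orthogonal to $v_k$, and hence $Q_0m_k=Q_km_k=\lambda_km_k$. Consider the symmetric $3\times3$ matrix
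\[
\Gamma_{kl}=n_k^\top Rn_l=\frac{\ip{v_k}{v_l}}{\|v_k\|^2}+\ip{m_k}{v_l}.
\]
If $\ip{m_k}{v_l}\neq0$, then $\alpha_l=\lambda_k$, so $\alpha_k<\alpha_l<\lambda_l$. Orthogonality of the eigenspaces of $Q_0$ gives $\ip{v_k}{v_l}=\ip{m_l}{v_k}=0$. Then $\Gamma_{lk}=0\neq\Gamma_{kl}$, contradicting symmetry. Thus $\Gamma$ is a positive diagonal matrix times the Gram matrix of $v_1,v_2,v_3$, and its eigenvalues are positive. Being symmetric, $\Gamma$ is positive definite. So $R$ has three positive eigenvalues, a contradiction.

\emph{Step 4: the remaining spikes.}
If $R\neq0$, we now have $R=\pm vv^\top$. Choose $k,l$ so that $v,v_k,v_l$ are independent. The sign is positive, since $-vv^\top-v_kv_k^\top$ has two negative eigenvalues. By compatibility, $\operatorname{span}(v,v_k)$ and $\operatorname{span}(v,v_l)$ are invariant under $Q$. So is their intersection $\R v$. Hence $v$ is an eigenvector of $Q$, and therefore of $Q_0$.
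\end{proof}

\subsubsection{Completing the classification}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
\emph{(i) implies (ii).}
Apply Lemma~\ref{lem:free} with $\gamma_k=\gamma_l=\frac12$, and write $\Delta=\Delta_{kl}$. Then $L_k=-L_l=\Delta/2$ and $r_l=-r_k$. For $x=su$ we have $T_2=0$, so
\[
H_0(\gamma,u,su)=-u^\top Pu+\ip{r_k}{u}^2+\tfrac s2\ip{r_k}{u}\,u^\top P\Delta u\leq0
\qquad\text{for all }s\in\R .
\]
The polynomial $\ip{r_k}{u}\,u^\top P\Delta u$ must vanish identically, and so must one of its factors. If $r_k=0$, then $\mu_k=\bar\mu=\mu_l$. If $u^\top P\Delta u\equiv0$, then the diagonalizable matrix $P\Delta$ has only zero eigenvalues, so $\Delta=0$.

If $\Delta=0$, then $r_k=Q_k(\mu_l-\mu_k)/2$. The inequality $\ip{r_k}{u}^2\leq u^\top Q_ku$ at $u=\mu_l-\mu_k$ gives the bound in (ii). If instead $\mu_k=\mu_l$, then $H_0=-u^\top Pu+\frac14\Phi(\Delta)$ for general $x$. Scaling $x$ shows that $\Phi(\Delta)\leq0$ for all $u,x$. Since $Q_k=P+\Delta/2$, Lemma~\ref{lem:pair} gives compatibility.

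\emph{(ii) implies (iii).}
If all means agree, all pairs of precisions are compatible and Lemma~\ref{lem:structure} applies. Otherwise take $\mu_k\neq\mu_l$, so that $Q_k=Q_l$. Every mean differs from one of these two. All precisions are therefore equal, and the components form a cluster.

\emph{(iii) implies (i).}
For a cluster, $T_1=T_2=0$ and $T_0=\operatorname{Var}_\gamma\ip{Q\mu_k}{u}$. A variance is at most a quarter of the squared range. Together with the Cauchy--Schwarz inequality, this gives
\[
T_0\leq\tfrac14\max_{k,l}\ip{Q(\mu_k-\mu_l)}{u}^2\leq u^\top Qu .
\]
For stars we show that $T_2\leq0$, which also proves Equation~\eqref{eq:strong}. In an axial star, every $\Phi(\Delta_{kl})$ is zero. In a planar star, $P=\E[B_k]\oplus B$. If $U_2$ denotes the first two rows of $U$, then
\[
\Phi(\Delta_{kl})=(\det U_2)^2\,\det(\E[B_j])\,\det(B_k-B_l)\leq0 .
\]
In a spiked star, put $S=\E[v_kv_k^\top]\succeq0$. Each $v_kv_k^\top$ commutes with $Q_0$, so $S$ commutes with $P=Q_0+\epsilon S$. Equation~\eqref{eq:variance} gives
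\[
T_2=\E[\Phi(v_kv_k^\top)]-\Phi(S)=-\Phi(S)\leq0.\qedhere
\]
\end{proof}

\subsection{General star-shaped densities}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Factor $PU=OC$, where $O=[\,o_1\ \ o_2\,]$ has orthonormal columns and $C$ is $2\times2$. Then $\Phi(P)=(\det C)^2$ and $\Phi(L_k)=(\det C)^2\det(O^\top L_kP^{-1}O)$. Hence
\[
H_\beta=-u^\top Pu+\bigl(b(\gamma,O)-\beta\bigr)(\det C)^2,
\]
which proves (a).

For (b), choose $O$ and, by continuity, a positive $\gamma$ with $b(\gamma,O)>\beta$. Put $u=P^{-1}o_1$ and $z=s\,o_2$, and choose weights as in Lemma~\ref{lem:free}. Consider the $\beta$-geodesic through $z$ with velocity $u$. At $z$, the first derivative of $\log p$ is $-z^\top Pu=0$. The second is $-u^\top Pu+s^2(b(\gamma,O)-\beta)$, which is positive for large $s$. The density therefore has a strict local minimum at $z$ along the curve, and a sufficiently short segment around $z$ is length-minimizing.

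For (c), a vertex of the simplex gives $b=0$, so $\beta_\star\geq0$. Hadamard's inequality and the inequality of arithmetic and geometric means give
\[
b(\gamma,O)\leq\tfrac12\sum_{i=1}^2\E\|L_kP^{-1}o_i\|^2
\leq\lambda_{\max}\bigl(P^{-1}\E[Q_k^2]P^{-1}-I\bigr).
\]
Since $(q_+I-Q_k)(Q_k-q_-I)\succeq0$, we have $\E[Q_k^2]\preceq(q_++q_-)P-q_+q_-I$. Thus
\[
b(\gamma,O)\leq\max_{\rho>0}\frac{(q_++q_-)\rho-q_+q_--\rho^2}{\rho^2}
=\frac{(q_+-q_-)^2}{4q_+q_-}=\frac{(\kappa-1)^2}{4\kappa}.
\]
The maximum is attained at $\rho=2q_+q_-/(q_++q_-)\in[q_-,q_+]$. For the precisions $q_-I$ and $q_+I$, choose $\gamma$ with $P=\rho I$. Then $b=(q_+-\rho)(\rho-q_-)/\rho^2$, which equals the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
Use Equation~\eqref{eq:general} with $\beta=0$, $g=G(\gamma(z))$, and $x=G^{-1}Pz$. Since $D\gamma_j[v]=-\gamma_j\ip{L_jz}{v}$, its right-hand side is a continuous function of $(\gamma,z,u)$. By the first assertion of Lemma~\ref{lem:free}, this function is nonnegative for all $z,u$ and all $\gamma$ in the closed simplex.

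Suppose that $\Delta=\Delta_{kl}$ has rank at least three, and take $\gamma_k=\gamma_l=\frac12$. Let $G'$ be the derivative of $G$ in the direction $e_k-e_l$, and put $N=\Delta P^{-1}G$, so that $\Delta z=Nx$. Then $Dg[v]=-\frac14\ip{Nx}{v}G'$ and $u^\top\nabla^2V\,u=u^\top Pu-\frac14\ip{Nx}{u}^2$. Write $\psi(x)=x^\top Nx$. Scaling $x$ gives
\[
-\ip{Nx}{u}^2+\ip{Nx}{u}\,x^\top G'u-\tfrac12\psi(x)\,u^\top G'u\geq0
\qquad\text{for all }u,x.
\]
The choices $u=x$ and $u\perp Nx$ yield
\begin{equation}
\label{eq:signs}
\psi(x)\,x^\top G'x\geq2\psi(x)^2,
\qquad
\psi(x)\,u^\top G'u\leq0\quad\text{for }u\perp Nx .
\end{equation}

The form $\psi$ is not identically zero. Indeed, $P^{-1}G$ has a basis of eigenvectors $f_i$ with eigenvalues $\lambda_i>0$. If $N+N^\top=0$, then $(\lambda_i+\lambda_j)f_i^\top\Delta f_j=0$ for all $i,j$, so $\Delta=0$. After interchanging $k$ and $l$ if necessary, $\psi$ is positive somewhere. By Equation~\eqref{eq:signs}, $G'$ then has exactly one positive eigenvalue. We reach a contradiction by showing that $G'\preceq0$.

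If $\psi$ is also negative somewhere, then $G'$ has exactly one negative eigenvalue and so has rank two. As $\rank N\geq3$, we can choose $x$ with $\psi(x)>0$ and $Nx\notin\ran G'$. Then $(Nx)^\perp+\ker G'=\R^d$, and Equation~\eqref{eq:signs} gives $G'\preceq0$.

Otherwise $\psi>0$ on a dense set. By continuity, $u^\top G'u\leq0$ whenever $u$ is orthogonal to a nonzero vector in $\ran N$. Every $u$ has this property, so again $G'\preceq0$.
\end{proof}

\subsection{Prescribed weights}

\begin{proof}[Proof of Theorem~\ref{thm:wall}]
Fix the weights and means, and suppose that the second derivative is bounded above. Write $\Delta=\Delta_{kl}$ and $P_\tau=Q_l+\tau\Delta$. Let $\zeta$ be any wall point of $k,l$, and let $0<\tau<1$.

The function $\log(\gamma_k/\gamma_l)(z)$ equals $-\frac12z^\top\Delta z$ plus an affine function. Hence, as $R\to\infty$,
\[
R^{-2}\log\frac{\gamma_k}{\gamma_l}\bigl(R(\zeta+s\Delta\zeta)\bigr)
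\longrightarrow-s\|\Delta\zeta\|^2-\tfrac12s^2\zeta^\top\Delta^3\zeta .
\]
The limit changes sign at $s=0$. The intermediate value theorem gives points $z_R$ with $z_R/R\to\zeta$ and $\gamma_k(z_R)/\gamma_l(z_R)=\tau/(1-\tau)$. All other responsibilities tend to zero, by the strict inequalities defining a wall point. For fixed $u$, the term $T_0$ is bounded at $z_R$ and $T_1=O(R)$. Therefore $R^{-2}H_0\to\tau(1-\tau)\Phi(\Delta)$, where $\Phi$ is formed with $P_\tau$ and $x=P_\tau^{-1}\zeta$. Since the speed $\|Pu\|$ stays bounded, this limit is nonpositive. With $\psi(\tau)=\zeta^\top\Delta P_\tau^{-1}\zeta$, this means that
\begin{equation}
\label{eq:wall}
\psi(\tau)\,u^\top P_\tau\Delta u\leq\ip{P_\tau\Delta x}{u}\ip{\Delta\zeta}{u}
\qquad\text{for all }u .
\end{equation}

At $\tau=\frac12$ we have $P_\tau\Delta+\Delta P_\tau=Q_k^2-Q_l^2$. For $\tau$ near $\frac12$, the form $u^\top P_\tau\Delta u$ is thus positive definite on one plane and negative definite on another. It takes both signs on the hyperplane $(\Delta\zeta)^\perp$, so Equation~\eqref{eq:wall} forces $\psi(\tau)=0$ for these $\tau$. The product of linear forms on the right is then nonnegative everywhere. Hence $P_\tau\Delta x=c\,\Delta\zeta$ for a scalar $c$ depending on $\tau$. It follows that
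\[
0=\psi'(\tau)=-\ip{P_\tau^{-1}\Delta\zeta}{\Delta x}=-c\,\|P_\tau^{-1}\Delta\zeta\|^2 .
\]
So $c=0$ and $\Delta x=0$.

We have shown that every wall point lies in the subspace $P_{1/2}\ker\Delta$. Its codimension is $\rank\Delta\geq\frac12\rank(Q_k^2-Q_l^2)\geq2$. By the implicit function theorem, however, the wall points form a nonempty smooth hypersurface. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arms}]
Write $Q_k=\alpha I-S_k$ with $\alpha=\sigma^{-2}$. Then $0\preceq S_k\prec\alpha I$ and $\ran S_k=\ran W_k$. If $r=1$, the star is spiked. Let $r\geq2$. We have
\[
Q_k^2-Q_l^2=(2\alpha S_l-S_l^2)-(2\alpha S_k-S_k^2).
\]
Both brackets are positive semidefinite, with ranges $\ran W_l$ and $\ran W_k$. By additivity of inertia, the difference has $r$ eigenvalues of each sign. It remains to find a wall point for some pair.

Put $h_k(\zeta)=\zeta^\top S_k\zeta$. Each difference $h_k-h_l$ has rank $2r\geq4$ and is therefore an irreducible polynomial. For distinct $j,k,l$, the forms $h_k-h_l$ and $h_k-h_j$ are not proportional. Otherwise one of $S_j,S_k,S_l$ would be a strict convex combination of the other two, and its range would contain theirs. Let $Z$ be the union of the sets $\{h_j=h_k=h_l\}$ and $\ker\Delta_{kl}$ over distinct indices. It is an algebraic set of codimension at least two, so $\R^d\setminus Z$ is connected.

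The disjoint open sets $\Omega_k=\{h_k>h_j\text{ for all }j\neq k\}$ have dense union. If only $\Omega_k$ were nonempty, then $S_k\succeq S_j$ and $\ran S_j\subseteq\ran S_k$ for all $j$, contrary to hypothesis. So at least two are nonempty, and by connectedness they do not cover $\R^d\setminus Z$. Any remaining point is a wall point, and Theorem~\ref{thm:wall} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
It is NP-complete to decide whether a simple graph has a cut with at least $c$ edges, where $c\geq1$ is part of the input~\cite{gjs}. Let the graph have $n$ vertices and Laplacian $\Lambda$. By convexity, the maximum of $\xi^\top\Lambda\xi$ over $[-1,1]^n$ is attained on $\{\pm1\}^n$ and is four times the maximum cut.

Put $d=n+4$ and $\alpha=73cd^3$. Take $d+2$ centred components with equal weights and precisions $Q_k=\alpha I-S_k$, where
\[
S_i=e_ie_i^\top\quad(1\leq i\leq d),\qquad
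S_+=\frac{\Lambda\oplus\diag(1,1,0,0)}{4c-1},\qquad
S_-=\frac{\Lambda\oplus\diag(0,0,1,1)}{4c-1}.
\]
We have $0\preceq S_k\preceq dI$, and the covariances are rational and computable in polynomial time. We show that this star is geodesically log-concave exactly when no cut has $c$ or more edges.

Suppose that such a cut exists, with sign vector $\xi$, and let $\zeta=(\xi,1,1,1,1)$. Then
\[
\zeta^\top S_+\zeta=\zeta^\top S_-\zeta\geq\frac{4c+2}{4c-1}>1=\zeta^\top S_i\zeta,
\qquad(S_+-S_-)\zeta\neq0 .
\]
So $\zeta$ is a wall point. Moreover, $Q_+^2-Q_-^2$ is a positive multiple of $0\oplus\diag(-1,-1,1,1)$. By Theorem~\ref{thm:wall}, log-concavity fails.

Suppose that no such cut exists. Fix $z$, and choose $i$ with $s=z_i^2$ maximal. Then $z^\top S_\pm z\leq\frac{4c-2}{4c-1}s$. Since $\det Q_\pm\leq\alpha^d\leq2\det Q_i$,
\[
\gamma_\pm\leq\frac{\gamma_\pm}{\gamma_i}\leq\sqrt2\,e^{-s/(8c)},
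\qquad
(\gamma_++\gamma_-)\|z\|^2\leq2\sqrt2\,d\,s\,e^{-s/(8c)}\leq9cd .
\]
From $\frac\alpha2I\preceq P\preceq\alpha I$ and $x=P^{-1}z$, Equation~\eqref{eq:phi} gives
\[
|\Phi(S_\pm)|\leq2(\alpha d)^2\|u\|^2\|x\|^2\leq8d^2\|u\|^2\|z\|^2 .
\]
Apply Equation~\eqref{eq:variance} with $Q_0=\alpha I$. The rank-one matrices $S_i$ contribute nothing. Also $\Phi(\E[S_k])\geq0$, because $\E[S_k]=\alpha I-P$ is positive semidefinite and commutes with $P$. Therefore
\[
T_2\leq\gamma_+\Phi(S_+)+\gamma_-\Phi(S_-)\leq72cd^3\|u\|^2\leq(\alpha-d)\|u\|^2\leq u^\top Pu .
\]
By Theorem~\ref{thm:identity}, the star is geodesically log-concave.
\end{proof}

\end{document}
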